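\documentclass[final,3p,times,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcounter{assumption}
\newenvironment{assumption}{\refstepcounter{assumption}\par\smallskip\noindent{\bf(Assumption \arabic{assumption})}\itshape\ }{\hfill\qed\par\smallskip}
\def\E{\mathbb{E}}
\def\ER{\mathrm{ER}}
\def\cH{\mathcal{H}}
\def\cA{\mathcal{A}}
\def\cZ{\mathcal{Z}}
\def\s{{\boldsymbol s}}
\def\h{{\boldsymbol h}}
\def\Gh{\widehat{G}}
\def\Jh{\widehat{J}}

\begin{document}
\begin{frontmatter}
\title{On the Limits of Online Classification under Reversible Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well $N$ cooperating learners can track the best classifier in a class of VC dimension $d$ when the joint law of features and labels follows an unknown reversible Markov chain, moving by at most $\Delta$ in total variation per step. With arbitrary label noise, the optimal excess-risk is $(d\Delta)^{1/2}N^{-1/4}$ up to logarithmic factors, for every class. This improves on the exponent $1/3$ that is optimal against adversarial drift. With noiseless labels, in contrast, there are classes of small dimension for which reversible drift nearly forces the adversarial rate $(d\Delta/N)^{1/2}$ on every algorithm.
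\end{abstract}
\end{frontmatter}

\section{Introduction}
A classifier that operates for a long time has to follow changes in the distribution of its data. Its performance is measured by the \emph{excess-risk}, which compares its error on the next sample with that of the best rule for the current distribution. Old samples reduce the statistical error but describe an outdated distribution. The attainable excess-risk therefore depends on how quickly small changes accumulate.

Two models of change are in common use. In learning theory, an adversary moves the distribution by at most $\Delta$ in total variation per step \cite{HL94,Bartlett}. For VC dimension $d$, the optimal excess-risk is then of order $(d\Delta)^{1/3}$ with arbitrary label noise, and of order $(d\Delta)^{1/2}$ for the hardest classes without noise \cite{BarveLong,Long}. Later works refine the measure of drift \cite{MM}, adapt to its size \cite{HKY,MU}, or treat bounded noise \cite{Ma}, and they retain the adversary. In adaptive filtering, the change is a random walk. Towfic, Chen, and Sayed \cite{TCS} brought this model to networks of classifiers. They showed that diffusion strategies keep the excess-risk bounded when the risk is strongly convex and its minimizer performs a random walk. Randomly rotating hyperplanes were also considered in \cite{VKC,Crammer}. These studies rely on a Euclidean parameter, and they do not say what randomness is worth for the misclassification error of a general class.

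A random walk with symmetric steps is reversible in time. A fixed function of a stationary reversible chain moves by only about $\Delta\sqrt{T}$ in $T$ steps of size $\Delta$ \cite{LZ,NPSS}. If this held uniformly over a VC class, a sliding window would attain excess-risk of order $\Delta^{1/2}$ with noise and $\Delta^{2/3}$ without noise. For a finite class, uniformity follows from a union bound. When the features drift as well, however, no finite set of classifiers need represent the class at all times. Reversibility alone does not guarantee the square-root law either: it fails in every Banach space that is not superreflexive \cite{OAI}.

This leads to the question addressed here: if the entire distribution drifts, is reversible drift easier to track than adversarial drift? The answer depends on the noise. With label noise it is easier, for every VC class, and the optimal exponent of $\Delta$ improves from $1/3$ to $1/2$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Without noise it need not be. For some classes whose dimension is a power of $\log(1/\Delta)$, the exponent is as close to the adversarial value $1/2$ as we wish (Theorem \ref{thm:noiseless}).

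\section{Problem Formulation and Algorithm}
The environment has an unobserved state $\s_i$ at time $i$. Each state $s$ determines a distribution $P_s$ on $\cZ=\mathcal{X}\times\{\pm1\}$, and we write $P_i\triangleq P_{\s_i}$. At time $i$, each of $N$ nodes receives one sample from $P_i$. Given the states, all samples are independent. The nodes form a connected network of diameter $D$, in which messages advance one hop per iteration.

Let $\cH$ be a class of classifiers with VC dimension $d\ge1$. Node $k$ forms a classifier $\h_{k,i-1}$ from data generated before time $i$. We define
\begin{align}
J_i(h)&\triangleq P_i\{(x,y):h(x)\neq y\} &&\textrm{(risk function)}\\
\ER_k(i)&\triangleq\E\Big\{J_i(\h_{k,i-1})-\inf_{h\in\cH}J_i(h)\Big\} &&\textrm{(excess-risk at node $k$)}
\end{align}
The nodes know $\cH$ and a bound $\Delta$ on the drift, but not the law of the states or the map $s\mapsto P_s$. Throughout, we assume the slow-drift condition $Nd\Delta\le1$ and set
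\begin{equation}
\lambda\triangleq\log(e/\Delta),\qquad \Lambda\triangleq d\lambda,\qquad \eta\triangleq\sqrt{\Lambda\Delta}\;N^{-1/4}
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line. All spaces are standard Borel, and learning rules are measurable. We make the usual assumption that a member of $\cH$ with prescribed labels can be selected measurably.

Algorithm \ref{alg:main} estimates a coarse approximation of each classifier from a long window, and finer corrections from shorter windows. The telescoping sum is a form of chaining \cite{Dudley}. The selection step is adapted from the notion of resilience in robust estimation \cite{SCV}. We may assume $\eta\le1$, since Theorem \ref{thm:upper} is trivial otherwise.

\begin{algorithm}[!ht]
\caption{Chained windows for prediction at time $i$}
\label{alg:main}
For $r=0,\ldots,R$, where $R=\lfloor\log_2(1/\eta)\rfloor$, set
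\[
\delta_r=2^{-r},\qquad T_r=\lceil\delta_r/(\Delta\sqrt N)\rceil,\qquad M_r=\lceil\Lambda/\delta_r\rceil
\]
Window $r$ consists of the $NT_r$ samples from times $i-T_r,\ldots,i-1$. Let $\Jh_r$ be the empirical risk on this window, and call its first $M_r$ samples the \emph{anchors} of level $r$.

A \emph{selection} $A=(A_0,\ldots,A_R)$ consists of a subset of the anchors at each level. Its \emph{deficiency} is the largest number of anchors omitted at any level. For $h\in\cH$, let $h_r\in\cH$ agree with $h$ on the features in $A_r$. It is chosen by a fixed rule that sees only these features and the labels that $h$ gives them. Define
\begin{equation}
\Jh^A(h)\triangleq\Jh_0(h_0)+\sum_{r=1}^R\big[\Jh_r(h_r)-\Jh_r(h_{r-1})\big]\label{eq:chain}
\end{equation}
Among the selections $A$ of deficiency at most $24\Lambda$, choose one that minimizes
\begin{equation}
\max_{B}\ \max_{h\in\cH}\ |\Jh^A(h)-\Jh^B(h)|\label{eq:select}
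\end{equation}
where $B\subseteq A$ ranges over selections of deficiency at most $48\Lambda$. Return a minimizer of $\Jh^A$ over $\cH$.
\end{algorithm}

Since $\delta_r\ge\eta\ge\Delta$ and $\Delta\sqrt N\le 1$, the parameters satisfy
\begin{equation}
NT_r\ge\frac{\Lambda\delta_r}{\eta^2}\ge\frac{\Lambda}{\delta_r},\qquad \Delta T_r\le2\delta_r,\qquad T_r\le\frac{2}{\Delta\sqrt N},\qquad\delta_R\le2\eta\label{eq:param}
\end{equation}
In particular, each window contains enough samples to supply its anchors. Over a network, the nodes forward their samples, and at time $i$ each node uses the output of the algorithm for time $i-D$.

\section{Main Assumptions and Preliminary Bounds}
We first bound the size of each step.
\begin{assumption}\label{ass:step}
Almost surely, $\sup_B|P_{i+1}(B)-P_i(B)|\le\Delta$ for all $i$.
\end{assumption}
\noindent This is the condition used in \cite{BarveLong,Long}. It allows the labels, the noise, and the support of the features to change. We next exclude a preferred direction of time.
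\begin{assumption}\label{ass:rev}
The states $(\s_i)_{i\in\mathbb Z}$ form a stationary Markov chain, and $(\s_0,\s_1)$ has the same law as $(\s_1,\s_0)$.
\end{assumption}
\noindent No mixing condition is imposed. Assumption \ref{ass:rev} is a stationary counterpart of the random-walk model in \cite{TCS}. It covers every symmetric random walk on a compact group, such as a randomly rotating hyperplane. The next assumption is used only in Sec.~\ref{sec:noiseless}.
\begin{assumption}\label{ass:clean}
Almost surely, for each $i$ there is an $h\in\cH$ with $J_i(h)=0$.
\end{assumption}

\begin{example}\label{ex:reset}
{\rm The \emph{reset walk} of length $U\ge1$ has states $(z,\xi)$, where $z\in\{0,\ldots,U\}$ and $\xi$ is a mark with a given law. In one move, $z$ attempts a step up or down with equal probability. An attempt to exceed $U$ does nothing. An attempt to go below $0$ leaves $z=0$ and redraws $\xi$ independently. The walk is reversible when $z$ is uniform and independent of $\xi$. A step down from $z$ takes $2(U-z+1)$ moves on average, and a step up takes $2(z+1)$. Hence, from any state, the mean number of moves until a redraw is at most $(U+1)(U+2)\le6U^2$. The mean number until $z=U$ is at most $U(U+1)$.\hfill\qed}
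\end{example}

The first lemma shows that the square-root law survives for sets that are chosen using mass present throughout a window. It rests on the forward-backward martingale decomposition of \cite{LZ,NPSS}.

\begin{lemma}[Drift of anchored sets]\label{lem:drift}
Let Assumptions \ref{ass:step}--\ref{ass:rev} hold, and let $\nu$ be the largest measure dominated by each of $P_{i-T},\ldots,P_i$. Then $\nu(\cZ)\ge1-T\Delta$. For every fixed measurable family of sets $B_\zeta$ indexed by $\zeta\in\cZ^M$, every $t\in[i-T,i]$, and every $x>0$,
\begin{equation}
\E\,\nu^{\otimes M}\big\{\zeta:|P_i(B_\zeta)-P_t(B_\zeta)|>x+\Delta\big\}\le4e^{-x^2/(2T\Delta^2)}
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\nu\ge P_i-\sum_{j=i-T}^{i-1}(P_{j+1}-P_j)_+$. Fix $\zeta$, and let $\phi_j=P_j(B_\zeta)$ and $b_j=\E\{\phi_{j+1}-\phi_j|\s_j\}$. By reversibility, $b_j=\E\{\phi_{j-1}-\phi_j|\s_j\}$ as well. Put
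\[
S_\zeta=\sum_{j=t}^{i-1}(\phi_{j+1}-\phi_j-b_j),\qquad S'_\zeta=\sum_{j=t+1}^{i}(\phi_{j-1}-\phi_j-b_j)
\]
Then $2(\phi_i-\phi_t)=S_\zeta-S'_\zeta+b_t-b_i$. The event in question therefore implies $|S_\zeta|>x$ or $|S'_\zeta|>x$. For the first alternative, replace $\nu$ by the larger measure $P_t$ and condition on $\s_t$. Then $S_\zeta$ is a martingale sum whose increments lie in intervals of length $2\Delta$, and the Azuma--Hoeffding inequality gives $2e^{-x^2/(2T\Delta^2)}$. For the second, replace $\nu$ by $P_i$, condition on $\s_i$, and run time backwards.
\end{proof}

The second lemma is the classical relative deviation bound \cite{Vapnik}. We include the argument because our samples are not identically distributed.

\begin{lemma}[Sampling error]\label{lem:vc}
Consider $n\le e^{3\lambda}$ independent samples, with empirical measure $\hat p$ and average law $p$. With probability at least $1-\Delta^2$,
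\begin{equation}
\big|\sqrt{\hat p(B)}-\sqrt{p(B)}\big|\le C\sqrt{\Lambda/n}
\end{equation}
for all sets $B$ of the forms $\{h(x)\ne y\}$, $\{h(x)\neq h'(x)\}$, and $\{h(x)\neq y=h'(x)\}$, where $h,h'\in\cH$.
\end{lemma}
\begin{proof}
Let $\hat p'$ come from an independent copy of the samples. For a fixed set, $\E(\sqrt{\hat p'}-\sqrt p)^2\le1/n$, so $|\sqrt{\hat p'}-\sqrt p|\le2/\sqrt n$ with probability at least $3/4$. It thus suffices to compare $\hat p$ with $\hat p'$. Swap each sample with its copy at random. Since $|\sqrt{\hat p}-\sqrt{\hat p'}|\le|\hat p-\hat p'|/\sqrt{\hat p+\hat p'}$, Hoeffding's inequality shows that this quantity exceeds $x/\sqrt n$ with probability at most $2e^{-x^2/2}$. By Sauer's lemma, the sets have at most $3(2n+1)^{2d}$ traces on the double sample. A union bound with $x=C\sqrt\Lambda$ completes the proof.
\end{proof}

\section{Noisy Environments}
In this section, the labels are arbitrary. We first bound the excess-risk of Alg.~\ref{alg:main}.

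\begin{theorem}[Excess-risk under reversible drift]\label{thm:upper}
\hfill\\Let Assumptions \ref{ass:step}--\ref{ass:rev} hold. For every node $k$ and every $i>T_0+D$, Alg.~\ref{alg:main} satisfies
\begin{equation}
\boxed{\ER_k(i)\le C\lambda^2\,\frac{\sqrt{d\Delta}}{N^{1/4}}+2D\Delta}
\end{equation}
\end{theorem}
\begin{proof}
A delay of $D$ steps changes each risk by at most $D\Delta$, so we may take $D=0$. Let $\nu_r$ be the measure of Lemma \ref{lem:drift} for $T=T_r$. For the analysis only, declare an anchor of level $r$ drawn at time $t$ to be \emph{stable} with probability given by the density $d\nu_r/dP_t$ at that anchor. These decisions are made independently. We claim that the following statements hold together with probability at least $1-C\Delta$:
\begin{enumerate}
\item[(a)] The conclusion of Lemma \ref{lem:vc} holds for every window and for the anchors of every level.
\item[(b)] Every level has at most $24\Lambda$ unstable anchors.
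\item[(c)] If a selection has deficiency at most $48\Lambda$ and contains only stable anchors, then $|J_t(h_r)-J_i(h_r)|\le C\eta\sqrt\lambda$ for all $h\in\cH$, all $r$, and all $t\in[i-T_r,i]$.
\end{enumerate}
For (a), condition on the states. For (b), the conditional mean of the number of unstable anchors is at most $M_rT_r\Delta\le4\Lambda$, and Chernoff's bound applies. For (c), fix $r$, $t$, and the positions of the anchors in $A_r$. Also fix the rank of the labeling produced by $h$ in the lexicographic list of labelings of $A_r$ by $\cH$. For each $r$, there are at most $(T_r+1)(M_r+1)^{48\Lambda+d}\le e^{C\Lambda\lambda}$ such choices. Given the states, the law of the chosen anchors, restricted to the event that all are stable, is a power of $\nu_r$. Lemma \ref{lem:drift} therefore applies to the error set of $h_r$. Taking $x=C\Delta\sqrt{T_r\Lambda\lambda}$ and using \eqref{eq:param} proves (c).

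Assume (a)--(c), and let $B$ be a selection as in (c). The classifiers $h$ and $h_r$ disagree on at most a fraction $48\delta_r$ of the anchors of level $r$. By (a) and $\Delta T_r\le2\delta_r$,
\begin{equation}
P_i\{h\neq h_r\}\le C\delta_r\label{eq:close}
\end{equation}
Consequently, $h_r$ and $h_{r-1}$ disagree with probability at most $C\delta_r$ under the average law of window $r$. By (a) and \eqref{eq:param}, the sampling error of the $r$-th term in \eqref{eq:chain}, including $r=0$, is at most
\[
C\sqrt{\frac{\delta_r\Lambda}{NT_r}}+\frac{C\Lambda}{NT_r}\le C\eta
\]
Window $r$ is contained in window $r-1$. By (c), replacing the average risks of $h_r$ and $h_{r-1}$ over window $r$ by their risks at time $i$ costs at most $C\eta\sqrt\lambda$. The sum then telescopes to $J_i(h_R)$, which is within $C\eta$ of $J_i(h)$ by \eqref{eq:close}. Since $R+1\le C\lambda$, we obtain
\begin{equation}
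\sup_h|\Jh^B(h)-J_i(h)|\le \varepsilon\triangleq C\eta\lambda^{3/2}\label{eq:good}
\end{equation}

Let $A^\star$ consist of all stable anchors. By (b) it is a candidate in the selection step, and by \eqref{eq:good} its value in \eqref{eq:select} is at most $2\varepsilon$. The chosen selection $A$ therefore also has value at most $2\varepsilon$. Now $B=A\cap A^\star$ has deficiency at most $48\Lambda$ and satisfies \eqref{eq:good}. Hence $\sup_h|\Jh^A(h)-J_i(h)|\le3\varepsilon$, and $\ER_k(i)\le6\varepsilon+C\Delta$.
\end{proof}

The algorithm never learns which anchors are stable. It only needs two large selections to have a large intersection. We show next that the rate is optimal for every class. All our lower bounds allow a node to know the model, to see all earlier samples of the network without delay, and to return a classifier outside $\cH$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
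\hfill\\For every class of VC dimension $d$, there is an environment satisfying Assumptions \ref{ass:step}--\ref{ass:rev} in which every algorithm has $\ER_k(i)\ge c\sqrt{d\Delta}\,N^{-1/4}$ for all $k$ and $i$.
\end{theorem}
\begin{proof}
Let the features be uniform on a shattered set $\{x_1,\ldots,x_d\}$. Put $U=\lceil(d\Delta\sqrt N)^{-1/2}\rceil$ and $\gamma=1/(12U\sqrt N)$. Attach to each $x_j$ a reset walk $(z_j,\xi_j)$ of length $U$ with a uniform mark in $\{\pm1\}$. The label of $x_j$ has mean $\gamma\xi_jz_j/U$. In each iteration, one uniformly chosen walk moves. This chain is reversible, and its steps have size at most $\gamma/(2dU)\le\Delta$.

Fix $j$. By reversibility, the mean time since $\xi_j$ was last redrawn is at most $6dU^2$. So with probability at least $1/4$, we have $z_j\ge U/2$ and at most $24NU^2$ samples have fallen on $x_j$ since that redraw. Condition on the features and on all moves of the positions. On the above event, the laws of the data for the two current values of $\xi_j$ have Kullback--Leibler divergence at most $24NU^2\cdot3\gamma^2=1/2$. By Pinsker's inequality, any rule errs about $\xi_j$ with probability at least $1/4$. Such an error adds at least $\gamma/(2d)$ to the excess-risk. Summing over $j$ gives $\ER_k(i)\ge\gamma/32$.
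\end{proof}

\section{Noiseless Environments}\label{sec:noiseless}
Under Assumptions \ref{ass:step} and \ref{ass:clean}, Lemma \ref{lem:vc} shows that minimizing the empirical risk over the last $T$ iterations gives excess-risk at most $C(\Lambda/(NT)+T\Delta)$, apart from the network delay. With $T=\lceil\sqrt{\Lambda/(N\Delta)}\rceil$, this is
\begin{equation}
C\sqrt{\lambda\, d\Delta/N}\label{eq:adv}
\end{equation}
This bound makes no use of reversibility. Nevertheless, it is nearly the best possible.

\begin{theorem}[Reversible drift can be nearly adversarial]\label{thm:noiseless}
\hfill\\Let $d\ge C_0\lambda^4$, where $C_0$ is a sufficiently large absolute constant. There are a class of VC dimension at most $d$ and an environment satisfying Assumptions \ref{ass:step}--\ref{ass:clean} in which every algorithm has, for all $k$ and $i$,
\begin{equation}
\boxed{\ER_k(i)\ge(C\lambda)^{-9\lambda/\log d}\,\sqrt{\frac{d\Delta}{N}}}\label{eq:main}
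\end{equation}
\end{theorem}

If $d\ge\Delta^{-a}$ for a fixed $a>0$, then \eqref{eq:adv} and \eqref{eq:main} agree up to a power of $\lambda$. If $d=\lceil\lambda^a\rceil$ with $a>4$, they agree up to a factor $\Delta^{-9/a-o(1)}$.

The proof uses a reversible chain that carries $u$ points, replaces one of them per step, and escapes from every set in a family of small VC dimension in about $L$ steps. When $K$ is much larger than $\ell$, the time $L$ below is close to $u$, whereas the square-root law would suggest $u^2$.

\begin{lemma}[Rapid escape]\label{lem:escape}
Let $K\ge2$ and $m,\ell\ge1$ be integers. Put $u=K^m$ and $L=(100K\ell^3)^m$, and let $n\ge L$. There exist
\begin{itemize}
\item a compact, metrizable, totally disconnected space $\cA$ of \emph{atoms}, continuously colored with finitely many colors;
\item a compact metrizable group $\Gh$, continuous maps $a_1,\ldots,a_u:\Gh\to\cA$, and a Borel family of sets $F_g\subseteq\cA$, $g\in\Gh$;
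\item a finite set of \emph{regular paths} $w=(w_0,\ldots,w_n)$ in $\Gh$;
\item a stationary reversible Markov chain $(g_i,\sigma_i)$ with $g_i\in\Gh$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item[(a)] In each step, at most one of $a_1(g_i),\ldots,a_u(g_i)$ changes.
\item[(b)] With probability at least $1-CmKne^{-\ell}$, we have $(g_{i-n},\ldots,g_i)=g_{i-n}w$ for a regular path $w$.
\item[(c)] $F_g$ contains $a_1(g),\ldots,a_u(g)$, and $\{F_g\}$ has VC dimension at most $CKm\log L$.
\item[(d)] For regular $w$ and any $g,g'$, the times $t$ at which $F_{g'}$ contains some $a_j(gw_t)$ lie among $4L$ consecutive integers.
\item[(e)] For regular $w$ and any $g$, the colors of $a_j(gw_n)$ and $a_{j'}(gw_t)$ differ if $j'\neq j$ or $t\le n-L$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app:automaton} and \ref{app:group}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noiseless}]
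We attach to each atom a share of a secret that determines all labels. Many atoms from one set $F_g$ reveal the secret, which keeps the VC dimension small. The atoms that the network actually samples will typically reveal nothing about it.

\emph{Parameters.} Let $u_*=\sqrt{d/(N\Delta)}$, so that $d\le u_*\le1/\Delta$. Apply Lemma \ref{lem:escape} with
\[
m=\lceil2\log u_*/\log d\rceil,\qquad K=\lceil u_*^{1/m}\rceil,\qquad\ell=\lceil C_1\lambda\rceil,\qquad n=60L^2
\]
Then $m\le3\lambda/\log d$, $K\le2\sqrt d$, and
\begin{equation}
u_*\le u\le L\le u_*(200\ell^3)^m\label{eq:L}
\end{equation}
Once $d\ge200\ell^3$, we have $\log L\le4\lambda$. We can thus choose first $C_1$ and then $C_0$ so that the failure probability in (b) is at most $0.1$ and the VC dimension in (c) is at most $C\sqrt d\,\lambda^2\le d/2$. Put
\[
\kappa=\lfloor d/2\rfloor,\qquad\epsilon=d/(100NL)
\]

\emph{Hidden sets.} Call $I\subseteq\{0,\ldots,n\}\times\{1,\ldots,u\}$ \emph{sparse} if any $4L$ consecutive times carry fewer than $\kappa$ of its elements. A \emph{hidden set} is a set $\{a_j(gw_t):(t,j)\in I\}$ with $g\in\Gh$, $w$ regular, and $I$ sparse. By (d), a hidden set has fewer than $\kappa$ atoms in any $F_{g'}$.

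\emph{Shares.} We iterate the standard secret sharing construction for general access structures \cite{ISN}. Take refining finite partitions of $\cA$ into clopen cells, indexed by $r\ge1$, with diameters tending to zero. A set of cells of one partition is \emph{qualified} if no hidden set meets all of them. Let $\omega_0$ assign an independent uniform sign to each color. For $r\ge1$, encode $(\omega_0,\ldots,\omega_{r-1})$ as a bit string of fixed length. Independently for each qualified set of the $r$-th partition, write this string as a uniformly random sum modulo $2$, with one summand for each cell in the set. Let $\omega_r$ list all these summands, and let $\omega=(\omega_0,\omega_1,\ldots)$. The \emph{share} $S_\omega(a)$ lists all summands given to cells that contain $a$. The shares have two properties.
\begin{enumerate}
\item[(S1)] The shares of a hidden set are jointly independent of $\omega_0$. Indeed, at stage $r$ the set misses a summand of every sum. What it receives is therefore uniform and independent of $(\omega_0,\ldots,\omega_{r-1})$.
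\item[(S2)] If a finite set of atoms lies in no hidden set, then these atoms and their shares determine $\omega$. Indeed, there are finitely many pairs $(w,I)$ and $\Gh$ is compact. So the cells containing these atoms form a qualified set for all large $r$.
\end{enumerate}

\emph{The class.} Let $\mathcal X$ consist of $\cA\times\{0,1\}^{\mathbb N}$ and one extra point $*$. For each $g\in\Gh$ and each possible $\omega$, let $h_{g,\omega}$ equal $+1$ exactly on
\begin{equation}
\big\{(a,S_\omega(a)):\ a\in F_g,\ \ \omega_0(\mathrm{color}(a))=+1\big\}\label{eq:concept}
\end{equation}
Suppose that these classifiers shatter a finite set $Z$ with $|Z|>\kappa$. Then $Z$ lies in one set \eqref{eq:concept}, so its points have distinct atoms, all in $F_g$. Choose $Z_0\subset Z$ with $|Z_0|=\kappa$. Its atoms lie in no hidden set. By (S2), every $h_{g',\omega'}$ that is positive on $Z_0$ has $\omega'=\omega$, and its values on $Z$ are then given by membership in $F_{g'}$. Hence $\{F_{g'}\}$ shatters the atoms of $Z\setminus Z_0$, and $|Z|\le\kappa+d/2\le d$.

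\emph{The environment.} The state is $(g,\sigma,z,\omega)$. Here $(g,\sigma)$ follows the chain of Lemma \ref{lem:escape}, and $(z,\omega)$ is an independent reset walk of length $u$ with mark $\omega$, making one move per iteration. The product chain is reversible. For each $j$, the distribution puts mass $\epsilon z/u^2$ on the feature $(a_j(g),S_\omega(a_j(g)))$ with label $\omega_0(\mathrm{color}(a_j(g)))$. The remaining mass is on $(*,-1)$. By (c), $h_{g,\omega}$ has zero risk. The mark changes only while $z=0$. By (a), each step therefore has size at most $2\epsilon/u\le d/(50Nu_*^2)\le\Delta$.

\emph{The error.} Fix $i$, and draw an independent uniform test index $j^*$. Let $I$ consist of $(n,j^*)$ and of all $(t,j)$ with $0\le t<n$ such that some node sampled the $j$-th feature at time $i-n+t$. The event $z_i\ge u/2$ has probability at least $1/2$. Each of the following events fails with probability at most $0.1$:
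\begin{itemize}
\item The last $n$ steps follow a regular path. This is (b).
\item The mark was redrawn in the last $n$ steps. The mean time since a redraw is at most $6u^2\le n/10$.
\item $I$ is sparse. Any $4L$ iterations produce on average at most $4LN\epsilon=d/25$ samples other than $*$. Chernoff's bound gives failure probability at most $(n+1)2^{-(\kappa-1)}$.
\item Index $j^*$ was not sampled in the last $L$ iterations. The failure probability is at most $LN\epsilon/u\le1/100$.
\end{itemize}
Thus all five events hold with probability at least $0.1$.

Condition on the paths of $g,\sigma,z$, the redraw times, the sampled indices, $j^*$, the earlier marks, and the randomness of the algorithm. This determines the five events and leaves the law of the current mark $\omega$ unchanged. On these events, the data and the test feature depend on $\omega$ only through the shares of one hidden set and, by (e), the signs of colors other than the test color. By (S1), the test label is an independent uniform sign. Therefore $\ER_k(i)\ge0.1\cdot\frac12\cdot\frac\epsilon2$. Since $d/(Nu_*)=\sqrt{d\Delta/N}$, inequality \eqref{eq:L} gives \eqref{eq:main}.
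\end{proof}

\section{General Discussion}
The two regimes can be understood through the lifetime of the features. A part of the distribution that is replaced every $T$ steps can have mass about $T\Delta$, and a single learner sees about $T^2\Delta$ samples from it. Its contribution to the risk can then be estimated to accuracy $T\Delta\sqrt{d/(T^2\Delta)}=\sqrt{d\Delta}$, whatever the value of $T$. Theorem \ref{thm:upper} shows that reversibility allows all lifetimes to be treated at once, although they are not observed. Theorem \ref{thm:noiseless} shows that the lifetime $T\approx\sqrt{d/\Delta}$ alone can force nearly this error, even without noise. Lemma \ref{lem:escape} also explains why Alg.~\ref{alg:main} uses anchors and several windows: the largest change of probability over a VC class can grow almost linearly in time.

For a single learner and the hardest classes, label noise therefore has almost no effect on the rate. Its effect appears in the value of cooperation. When the network delay is negligible, $N$ learners gain a factor of about $N^{1/4}$ with noise and $N^{1/2}$ without it.

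These results concern statistical limits. Algorithm \ref{alg:main} exchanges raw samples and is not computationally efficient. The class in Theorem \ref{thm:noiseless} is built for the purpose, its features have infinite precision, and its dimension grows slowly with $1/\Delta$. We do not determine the noiseless exponent for a fixed class, or for hyperplanes, under Assumptions \ref{ass:step}--\ref{ass:clean}.

\section{Conclusion}
We determined, up to logarithmic factors, the optimal excess-risk of every VC class under reversible drift of the joint distribution. It is polynomially smaller than the adversarial rate. We also showed that, for noiseless labels, bounds that depend only on the VC dimension can gain little from reversibility once the dimension is a large power of $\log(1/\Delta)$.

\appendix
\section{An Automaton that Erases Quickly}\label{app:automaton}
We build an automaton that stores one bit for each of $u$ sites and can change only the bit named by its current input. It has few states, it erases all bits quickly on typical inputs, and its long-run behavior does not depend on the order of the inputs.

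\subsection{The Schedule}
Identify the sites $1,\ldots,u$ with the leaves of a $K$-ary tree of height $m$, from left to right. The sites below a vertex form a \emph{block}. Let $\tau_p=(100K\ell^3)^p$, so that $L=\tau_m$. For each height $p=1,\ldots,m$, take an independent reset walk $(z_p,\xi_p)$ of length $2\ell$, with a uniform mark in $\{1,\ldots,K\}$. It moves at the times of a Poisson process of rate $1/\tau_{p-1}$. The joint state $\sigma$ of these walks is the \emph{schedule}. It is reversible on a finite set $\Sigma$. The \emph{hot} child of a block of height $p$ is its child number $\xi_p$. Following hot children from the root leads to the hot site $j(\sigma)$.

Call a sequence in $\Sigma$ \emph{regular} if the following hold for every $p$:
\begin{enumerate}
\item[(R1)] If $z_p\ge\ell$ at some step, then $\xi_p$ is constant over all steps within distance $\tau_{p-1}$ of it.
\item[(R2)] For each mark $b$, every stretch of $\tau_p/2$ steps contains $\tau_{p-1}$ consecutive steps with $\xi_p=b$ and $z_p\ge\ell$.
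\end{enumerate}
Both conditions are preserved by reversing the sequence.

\begin{lemma}\label{lem:regular}
Observed at $n$ times with unit spacing, the schedule is regular with probability at least $1-CmKne^{-\ell}$.
\end{lemma}
\begin{proof}
Fix $p$. By a Poisson tail bound, except with probability $Cne^{-\ell}$, every interval of length $\tau_{p-1}$ in the observation period contains at most $\ell$ moves. This implies (R1).

Define a round as waiting for a redraw and then for $z_p=2\ell$. By Example \ref{ex:reset}, a round takes at most $18\ell^2$ moves on average, and it ends with a fresh uniform mark. From any state, the mean time to reach $(2\ell,b)$ is thus at most $18K\ell^2\tau_{p-1}$. Apply Markov's inequality $\ell$ times. The walk misses this state during a given interval of length $49K\ell^3\tau_{p-1}$ with probability at most $e^{-\ell}$. By the first paragraph, a visit is followed by $\tau_{p-1}$ observations with $\xi_p=b$ and $z_p\ge\ell$. A union bound gives (R2).
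\end{proof}

\subsection{The Transitions}
Let $f\in\{0,1\}^u$ be a pattern. A block is \emph{sorted} if no $1$ precedes a $0$ in it. The pattern is \emph{admissible} if every block has at most one unsorted child. The unsorted blocks then form a path from the root. Every occurrence of $10$ lies at a boundary between two children of a block on this path. An admissible pattern thus has at most $(K-1)m$ such occurrences, and there are at most $(u+1)^{2Km}$ admissible patterns.

Given $f$, assign a \emph{target} to each block. The root has target $0$. In a block of target $0$, a child has target $1$ if an earlier sibling contains a $1$, and target $0$ otherwise. In a block of target $1$, a child has target $0$ if a later sibling contains a $0$, and target $1$ otherwise.

\begin{lemma}\label{lem:target}
(i) All sites up to and including the first $1$ have target $0$. If $f=0$, all sites have target $0$.
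(ii) Setting one site to its target keeps every sorted block sorted.
(iii) Consider a nonempty set of patterns over which every site with a constant target also has a constant value. Then the set has one element.
\end{lemma}
\begin{proof}
Part (i) follows by descending from the root. For (ii), note that all sites in an all-zero block of target $0$ have target $0$, and likewise for ones. Now take a sorted block of target $0$, and consider its first child that contains a $1$. Earlier children are all-zero with target $0$, and later children are all-one with target $1$, so none of these changes. The child itself stays sorted by induction on the height. Target $1$ is symmetric.

For (iii), we show by induction on the height that a block with a constant target has constant contents. Go through its children from left to right if the target is $0$, and from right to left otherwise. The target of each child is determined by the children already treated. It is therefore constant, and so are the contents of that child. The root has a constant target, which proves (iii).
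\end{proof}

Given $f$ and $\sigma$, we also define \emph{enabled} blocks. The root is enabled. The hot child of an enabled block of height $p$ is enabled if none of its siblings is unsorted and, in addition, either it is unsorted or $z_p\ge\ell$. No other block is enabled.

The state set $Q$ consists of the pairs $(f,\theta)$ with $f$ admissible and $\theta\in\{0,\ldots,L\}$. On input $\sigma$, with $j=j(\sigma)$, the automaton uses the first applicable rule:
\begin{enumerate}
\item If $j$ is the position of the first $1$ in $f$, set $f_j=0$ and $\theta=0$.
\item If $\theta<L$, increase $\theta$ by one, and set $f_j=0$ if site $j$ is enabled.
\item Otherwise, set $f_j$ to its target.
\end{enumerate}
Rules 1 and 3 preserve admissibility by Lemma \ref{lem:target}(i)--(ii). Rule 2 preserves it because an enabled block has no unsorted sibling. Moreover,
\begin{equation}
\log|Q|\le CKm\log L\label{eq:Q}
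\end{equation}
By Lemma \ref{lem:target}(i), the position of the first $1$ changes only under rule 1, which moves it to the right or leaves $f=0$. The pattern $f=0$ never changes.

\begin{lemma}[Fast erasure]\label{lem:erase}
From any state, $2L$ consecutive inputs of a regular sequence lead to $f=0$.
\end{lemma}
\begin{proof}
By (R2) and induction on the height, every site is hot at least once in $L$ steps. If $f\ne0$, rule 1 is therefore used within $L$ steps. The next $L$ steps use only rules 1 and 2. During these steps no $1$ is created, and a sorted block can become unsorted only when it is enabled. We claim that, during this period, a block $v$ of height $p$ that is enabled for $\tau_p$ consecutive steps is all-zero afterwards. Applied to the root, the claim proves the lemma.

The case $p=0$ is immediate. For $p\ge1$, consider the given $\tau_p$ steps. Call a step \emph{clean} if, just before it, no child of $v$ other than the hot one is unsorted. Call it \emph{open} if it is clean and $z_p\ge\ell$. A sorted child can be enabled only at an open step.

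There is an open step in the first half. Otherwise no child becomes unsorted during that half, so all children except one fixed child stay sorted. By (R2), that child is hot at some step with $z_p\ge\ell$, and this step is open.

All steps after an open step are clean. Otherwise, let $t''$ be the first unclean step after it. Let $t'$ be the last open step before $t''$, with hot child $v'$. The other children are sorted at $t'$ and stay sorted until $t''$. Hence $v'$ is unsorted and not hot at $t''$. Since there is no open step in between, $v'$ is unsorted before every step in $(t',t'']$. By (R1), $v'$ is hot for $\tau_{p-1}$ steps after $t'$, so these steps precede $t''$ and $v'$ is enabled in all of them. By induction it becomes all-zero, a contradiction.

Thus the second half is clean. By (R2), each child is enabled there for $\tau_{p-1}$ consecutive steps, and induction proves the claim.
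\end{proof}

Rule 3 is not needed for fast erasure. Its purpose is the following property, which will allow us to make the construction stationary.

\begin{lemma}[Dependence on short subsequences]\label{lem:simon}
There is an integer $n_0$ such that the action of an input word on $Q$ depends only on the set of its subsequences of length at most $n_0$.
\end{lemma}
\begin{proof}
We use Simon's theorem \cite{Simon} in its equational form \cite{Pin}. It states that the conclusion holds for a finite automaton if, for some integer $b$ and all words $x,y$, the words $x^b$ and $x^{b+1}$ act identically, and so do $(xy)^b$ and $(yx)^b$.

A cycle of transitions cannot use rule 1, because the first $1$ never moves left. It then cannot use rule 2, which increases $\theta$. Along a cycle that uses only rule 3, a site with a constant target cannot change. By Lemma \ref{lem:target}(iii), every cycle is therefore constant.

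Take $b=|Q|$ and a nonempty word $x$, whose hot sites form a set $V$. Starting from $(f,\theta)$, the word $x^b$ leads to a state fixed by every letter of $x$. This state has timer $L$, agrees with $f$ outside $V$, and agrees with its own targets on $V$. By Lemma \ref{lem:target}(iii), there is only one such state. Thus $x^b$ and $x^{b+1}$ act identically, and their action depends only on $V$. Both identities follow.
\end{proof}

\section{Proof of the Escape Lemma}\label{app:group}
\subsection{The Construction on a Tree}
For each $\sigma\in\Sigma$, take $\lceil n^2e^\ell\rceil$ generators, and let $G$ be the free group on all of them. These generators and their inverses are the letters of \emph{type} $\sigma$ and \emph{site} $j(\sigma)$. Let $H_j$ be generated by the letters whose site is not $j$. For $g\in G$, start the automaton from the all-one pattern with $\theta=0$, and feed it the types of the reduced word of $g$. Denote the resulting state by $q(g)$ and its pattern by $f(g)$. We need three properties.

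\smallskip\noindent(T1) \emph{The bit $f_j(g)$ depends only on the coset $gH_j$.} For a letter $x$, one of the reduced words of $g$ and $gx$ extends the other by one letter. So the two patterns can differ only at the site of $x$.

\smallskip\noindent(T2) \emph{If $(f_{j_b}(s^{-1}g_b))_{b=1}^{M}$ takes all $2^M$ values as $s$ ranges over $G$, then $M\le C\log|Q|$.} The argument is of a standard kind for automata on trees; compare \cite{GT}. In the Cayley tree, choose a vertex $v$ whose removal leaves at most $M/2$ of the points $g_b$ in each component. For $g_b$ outside the component of $s$, the path from $s$ to $g_b$ passes through $v$. The corresponding bit is then determined by $q(s^{-1}v)$. At most $M$ components contain any $g_b$, so $2^M\le(M+1)|Q|2^{M/2}$.

\smallskip
A \emph{regular path} is the sequence of prefixes $w_0=1,w_1,\ldots,w_n$ of a word whose types are regular and which uses no generator twice, with either sign.

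\smallskip\noindent(T3) \emph{For regular $w$ and any $g$, the times $t$ with $f(gw_t)\neq0$ lie among $4L$ consecutive integers.} The points $gw_t$ form a geodesic in the tree. Let $gw_{t_0}$ be the one nearest to the identity. The reduced word of $gw_t$ ends with the segment from $t_0$ to $t$, read forwards or backwards. By Lemma \ref{lem:erase}, $f(gw_t)=0$ when $|t-t_0|\ge2L$.

\subsection{Passage to a Compact Group}
A random walk on $G$ has no stationary probability law. We therefore pass to the profinite completion $\Gh$, the inverse limit of the finite quotients of $G$. It is a compact metrizable group that contains $G$ densely. A bar denotes closure in $\Gh$.

We use the following theorem of Herwig and Lascar \cite[Thm.~3.3]{HL00}. Consider a finite system of equations of the forms $xH=ygH$ and $xH=gH$ in a free group of finite rank. Here $x,y$ are unknowns, each $g$ is a constant, and each $H$ is one of finitely many finitely generated subgroups. If the system has no solution, then the subgroups can be enlarged to subgroups of finite index so that it still has no solution.

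Call a subset of $G$ \emph{elementary} if it is a finite union of finite products of singletons and finitely generated subgroups.

\begin{lemma}[Transfer]\label{lem:transfer}
Given $g_1,\ldots,g_M\in\Gh$ and finitely many elementary sets $Y$, there are $g'_1,\ldots,g'_M\in G$ such that, for all $a,b$ and all these $Y$,
\begin{equation}
g_a^{-1}g_b\in\overline Y\iff(g'_a)^{-1}g'_b\in Y
\end{equation}
\end{lemma}
\begin{proof}
By compactness, the closure of a product is the product of the closures. After adding intermediate unknowns, each true relation on the left is thus witnessed by equations of the forms $x\overline H=y\overline H$ and $x=yg$. There is also a finite quotient of $G$ in which all the false relations remain false. Add equations that prescribe the image of each $g_a$ in this quotient. Its kernel has finite index and so is finitely generated. The resulting system has a solution in $\Gh$. By density, it has a solution in $G$ whenever the subgroups are enlarged to have finite index. The Herwig--Lascar theorem gives a solution of the original system in $G$. This solution preserves both the true and the false relations.
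\end{proof}

Let $G_\sigma$ be generated by the letters not of type $\sigma$. Let $E_\sigma$ consist of the identity and the letters of type $\sigma$. The types of a reduced word avoid the subsequence $\sigma_1\cdots\sigma_p$ exactly when the word belongs to the elementary set
\begin{equation}
G_{\sigma_1}E_{\sigma_1}G_{\sigma_2}E_{\sigma_2}\cdots E_{\sigma_{p-1}}G_{\sigma_p}\label{eq:avoid}
\end{equation}
In one direction, match the subsequence greedily. In the other, a word of the form \eqref{eq:avoid} avoids the subsequence, and reduction only deletes letters. By Lemma \ref{lem:simon}, $f(g)$ is determined by which of the sets \eqref{eq:avoid} with $p\le n_0$ contain $g$.

For $g\in\Gh$, define $f(g)$ by the same rule, using the closures of these sets. By Lemma \ref{lem:transfer}, every combination of memberships that occurs in $\Gh$ also occurs in $G$. So $f$ is well defined and Borel, and it extends the earlier map. A violation of (T1), (T2), or (T3) in $\Gh$, with $\overline H_j$ in place of $H_j$, involves finitely many points, among which we include the identity. It is described by relations of the kind in Lemma \ref{lem:transfer}, with $Y$ equal to a set \eqref{eq:avoid}, a subgroup $H_j$, or a singleton. It would therefore give a violation in $G$. Hence (T1)--(T3) hold in $\Gh$.

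\subsection{The Chain}
Let $\cA$ be the disjoint union of the spaces $\Gh/\overline H_j$, and define
\begin{equation}
a_j(g)\triangleq(j,g\overline H_j),\qquad F_s\triangleq\{a_j(g):f_j(s^{-1}g)=1\}
\end{equation}
By (T1), membership in $F_s$ does not depend on the representative $g$. The color of $a_j(g)$ consists of $j$ and the parities of the exponent sums, in $g$, of the generators with site $j$. These parities extend continuously to $\Gh$ and vanish on $\overline H_j$.

One step of the chain $(g_i,\sigma_i)$ has three parts. Run the schedule for time $1/2$, multiply $g$ on the right by a uniform letter of the current type, and run the schedule for time $1/2$ again. Each part is reversible for the product of Haar measure and the uniform law on $\Sigma$. Their symmetric composition is therefore reversible as well, and we start it from this law.

We can now verify Lemma \ref{lem:escape}. Property (a) holds because a letter of site $j$ lies in $H_{j'}$ for every $j'\ne j$. Property (b) follows from Lemma \ref{lem:regular}, since some generator is repeated with probability at most $e^{-\ell}$. Property (c) follows from (T2), \eqref{eq:Q}, and the fact that $f(1)$ is the all-one pattern. Property (d) is (T3). For (e), every site is hot during the last $L$ steps of a regular path. The generator used at that step appears nowhere else on the path, so it changes the color at that site permanently.\hfill\qed

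\end{document}
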